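# Collapse Rates and a Sharp Stabilization Threshold for Co-Evolving Generative Models with Unpaired Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models of different modalities increasingly train one another, and fresh real data is the standard remedy for the resulting collapse. Much real data, however, is unpaired: it shows one modality, and a model supplies the others. We analyze such loops for unrestricted models on finite alphabets, with any number of modalities and $N$ samples per round. We obtain three results. First, unpaired data keeps every observed modality accurate for exponentially many rounds, yet within $O(N)$ rounds the joint model collapses to a vertex of the polytope of laws with the correct marginals. Second, when the models take turns, the probability that $d$ free directions survive decays with asymptotic exponent at least $d(d+1)/(2N)$ per round. This is the exponent of a loop with no real data, and informative marginals increase it. Third, stabilization by paired data has a sharp threshold, which we compute for every system. For $K$ balanced classes with mismatch probability $\varepsilon$, it is $(K-1)/(2\varepsilon)$ pairs per round. Without the unpaired data it is zero, so adding correct, fresh real data can make a stable system collapse.

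## 1 Introduction

Models trained on their own outputs lose diversity [2, 19]. Gao and Li [11] extended this observation to *co-evolving* systems, in which a text model and an image model supply each other's training data. They showed that the closed system collapses and that injecting new texts and user images stabilizes it. They left open how to stabilize larger ecosystems.

The user images in [11] are drawn from a real conditional law given each text, so they arrive paired. In many pipelines they do not. An image generator is trained on real images with synthetic captions [5], and a captioner can be trained on real texts with synthetic images. Iterative back-translation has the same structure [7]. Every training target in such a loop is real, so the loop appears to be protected.

This raises three questions. (i) *If every modality receives fresh real data, can the system still collapse?* (ii) *Does the real data at least slow the collapse?* (iii) *How much paired data prevents it?*

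Marginals do not identify a joint law, but that fact alone answers none of these questions. With infinite samples, a loop started at the true law stays there. Everything below comes from the interaction between sampling noise and the corrections made by real data.

### 1.1 Contributions

(i) *We prove a collapse that the monitored marginals do not reveal.* They stay accurate for exponentially long (Theorem 1), while the joint model freezes at an extreme coupling within $O(N)$ rounds (Theorem 2). This holds for every schedule that uses each source regularly.

(ii) *We find the optimal universal collapse exponent.* When models take turns, no system of unpaired sources has a smaller exponent than the closed loop (Theorem 3).

(iii) *We determine how much paired data is needed.* The threshold is an explicit maximum over the faces of the marginal polytope and does not depend on the schedule (Theorem 4). When models take turns and pairs are plentiful, the long-run law is a Dirichlet distribution conditioned on the marginals (Theorem 5).

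### 1.2 Notations

Products, quotients and functions of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm. For nonnegative vectors,
$$\mathrm{KL}(Q\|\pi)=\sum_i\mathrm{kl}(Q_i,\pi_i),\qquad \mathrm{kl}(x,y)=x\log(x/y)-x+y.$$
Faces of polytopes are nonempty, and $F^\circ$ is the relative interior of $F$. Constants $c,C>0$ may change between lines. They may depend on the system and on fixed auxiliary parameters, but not on $N$, time or the initial state. They depend on the schedule only through $B$ and $w_*$ below.

## 2 Problem Setup: Unpaired Sources and Diagnostic Measures

### 2.1 The Models and the Sources

Let $\Omega$ be a set of $n$ possible *records*, such as text–image pairs. The real law $P$ is positive on $\Omega$. There are finitely many *sources* $a$. Source $a$ reveals a function $\phi_a$ of a record, such as one modality or a subset of modalities. Write $\pi^a$ for the law of $\phi_a$ under $\pi$.

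The state is a law $\pi_t$ on $\Omega$. The generative model attached to source $a$ is the conditional $\pi_t(\cdot\mid\phi_a)$. A constant $\phi_a$ represents fully synthetic data.

### 2.2 The Co-Evolving Training Procedure

**Algorithm 1.** Fix $m\ge0$ and $N>m$. In round $t$:

1. Choose a probability vector $w_t$ on the sources, possibly depending on the past.
2. Produce $N$ records independently. With probability $m/N$, a record is a complete real draw from $P$. Otherwise, draw a source $a\sim w_t$ and a fresh real observation $z\sim P^a$, and complete it using $\pi_t(\cdot\mid\phi_a=z)$.
3. Let $\pi_{t+1}$ be the empirical law of these records.

If $\pi_t^a(z)=0$, any completion may be used. Step 3 refits every conditional model by maximum likelihood. We assume that each source has weight at least $w_*>0$ at least once in every $B$ consecutive rounds.

The models *take turns* if every $w_t$ is a point mass. Alternating between texts and images gives exactly two models, each trained on real targets whose inputs were generated by the other.

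### 2.3 Diagnostic Measures

The laws consistent with the sources form the polytope
$$\mathcal F=\{Q\ge0:\ Q^a=P^a\text{ for all }a\}.$$
We assume $\pi_0\in\mathcal F$, which includes the perfect initialization $\pi_0=P$.

**Marginal fidelity.** Set $D(\pi)=\min_{Q\in\mathcal F}\mathrm{KL}(Q\|\pi)$. By data processing, $\mathrm{KL}(P^a\|\pi^a)\le D(\pi)$ for every source.

**Cross-modal diversity.** Set
$$F_t=\{Q\in\mathcal F:\operatorname{supp}Q\subseteq\operatorname{supp}\pi_t\},\qquad d_t=\dim F_t.$$
If $D(\pi_t)<\infty$, then $F_t$ is a face, and $d_t$ counts the surviving ways to change the association without changing the marginals. Otherwise put $d_t=-1$.

For two alphabets of size $K$, a vertex of $\mathcal F$ charges at most $2K-1$ of the $K^2$ pairs. With uniform marginals, it is a deterministic one-to-one matching.

## 3 Collapse under Unpaired Real Data

### 3.1 The Marginals Remain Accurate

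**Theorem 1 (Marginal fidelity).** *For fixed $m\ge0$, all $T\ge1$ and all $0<u\le1$,*
$$\mathbb P\Big(\max_{t\le T}D(\pi_t)>u\Big)\le CTe^{-cNu^2}.$$

All theorems are proved in Appendix B.

### 3.2 The Association Collapses

**Theorem 2 (Collapse to a vertex).** *If $m=0$, then*
$$\mathbb P(d_t\ge1)\le Ce^{-ct/N}+Cte^{-cN}.$$
*Consequently, for $1\le t\le T$ and $0<u\le1$, with probability at least $1-Ce^{-ct/N}-CTe^{-cNu^2}$ there is one vertex $Q^*$ of $\mathcal F$ such that*
$$\mathrm{KL}(Q^*\|\pi_s)\le u\qquad\text{for all }t\le s\le T.$$

Since $P\in\mathcal F^\circ$, there are only two cases. If the sources identify $P$, it is retained for exponentially long. Otherwise it is lost within $O(N)$ rounds, even when $\pi_0=P$.

## 4 Data-Driven Acceleration of Collapse

Let $p_*$ be the largest coordinate of any point of $\mathcal F$. Then $p_*\le\min_a\max_zP^a(z)$.

**Theorem 3 (Universal collapse exponent).** *Suppose that $m=0$ and the models take turns. For every $d\ge1$ and $\epsilon>0$,*
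$$\mathbb P(d_t\ge d)\le Ce^{-(\lambda_d-\epsilon)t/N}+Cte^{-cN},\qquad \lambda_d=\frac d2\max\Big(d+1,\frac1{p_*}\Big).$$

The universal value $d(d+1)/2$ cannot be improved. In the closed loop, where the only source is constant, $d_t+1$ is the support size. The expected product of $d+1$ coordinates is multiplied by $\prod_{l=1}^d(1-l/N)$ in each round. Starting from $P$, this gives
$$\mathbb P(d_t\ge d)\ge c\prod_{l=1}^d(1-l/N)^t,$$
which is Kingman's coalescent rate [16].

In [11], $1/N$ is asymptotically the *largest* exponent at which expected text diversity can decay. For the association in our system it is the *smallest* possible exponent. A source with $K$ balanced classes raises it to at least $K/(2N)$.

## 5 Stabilization of the Co-Evolving System

Now fix $m>0$. Take horizons $T=T_N$, at most polynomial in $N$, with $T/N\to\infty$. A *long-run law* is any weak limit point $\nu$ of
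$$\frac1T\sum_{t<T}\operatorname{Law}(\pi_t)\qquad(N\to\infty).$$
By Theorem 1, $\nu$ is carried by $\mathcal F$. The mass $\nu(\partial\mathcal F)$ is the fraction of rounds in which some real record has vanishing probability.

### 5.1 The Threshold for Paired-Data Injection

Let $V$ be the linear span of all functions on $\Omega$ that depend on a single $\phi_a$, and let $r=\dim V$. For a face $F$, let $S_F$ be the union of the supports of its points and $Z_F=\Omega\setminus S_F$. Put $r_F=\dim V|_{S_F}$, so that $\dim F=|S_F|-r_F$. Define
$$\beta_F=2mP(Z_F)-(r-r_F),\qquad m_c=\max_{F\ne\mathcal F}\frac{r-r_F}{2P(Z_F)}.$$
Here we assume $\dim\mathcal F\ge1$. Note that $\beta_{\mathcal F}=0$.

**Theorem 4 (Sharp stabilization threshold).** *For every schedule and every long-run law $\nu$:*

*(a) If $m>m_c$, then $\nu(\partial\mathcal F)=0$.*

*(b) If $m<m_c$, then $\nu(\partial\mathcal F)>0$.*

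*(c) If a vertex $v$ satisfies $\beta_{\{v\}}<\beta_F$ for all faces $F\supsetneq\{v\}$, then $\nu(F^\circ)=0$ for all these faces. In particular, $\nu(\partial\mathcal F)=1$.*

The intuition is a mass balance near $F$. Paired data adds mass $mP(Z_F)/N$ to the missing records in each round. There are $r-r_F$ marginal constraints that only those records can violate. Correcting the sampling errors in each such constraint removes mass $1/(2N)$.

The threshold is positive exactly when some face has $r_F<r$. This happens for balanced classes. For generic marginals, and for the closed loop, $m_c=0$.

### 5.2 The Long-Run Law

**Theorem 5 (Conditioned Dirichlet law).** *Suppose that the models take turns and $2m\min_iP_i\ge1$. Then the long-run law is unique. Its density with respect to Lebesgue measure on $\mathcal F$ is proportional to*
$$\prod_{i\in\Omega}Q_i^{\,2mP_i-1}.$$

By Laplace's method, the long-run mean of $\mathrm{KL}(P\|Q)$ is asymptotic to $\dim\mathcal F/(4m)$ as $m\to\infty$. For two alphabets of size $K$, unlimited unpaired data only lowers the numerator from $K^2-1$ to $(K-1)^2$.

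## 6 Related Work

### 6.1 Empirical Studies

Degradation in self-consuming loops is documented in [2, 19]. Guerin et al. [12] point out that the back-translation objective can be satisfied by a wrong bijection. Hosseintabar et al. [14] observe degradation when diffusion models are repeatedly retrained on their reconstructions of corrupted data.

### 6.2 Theoretical Studies

For one model, collapse rates are studied in [20] and stabilization by real data in [3, 4, 21]. Beyond [11], the closest multi-model results are the graph criterion of Wu, Zhou and Su [23] and the stability conditions of [22, 25]. In those settings, sufficient access to real data gives stability. We consider sources that constrain only part of the joint law. Here every model can have direct access to real data and still collapse, and that access can cause the collapse.

### 6.3 Comparison with Stochastic EM and Population Genetics

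Algorithm 1 is stochastic EM [6] with fresh observations. When the models take turns, its infinite-sample version is iterative proportional fitting [8]. The analysis in [14] controls the observed law, and controls the full law under identifiability. We describe the long-run behavior without identifiability.

Noise-induced motion along a manifold of equilibria is well known [15, 18], and our interior generator is of that type. Our theorems also require control of the discrete chain at the boundary, where the restoring force can vanish. Our induction over faces is in the spirit of [9]. Inequality (B.5) below is a lower bound on Abreu's scalar curvature expression [1]. It is related to the curvature of Kähler quotients [17, 24], and we prove it directly.

## 7 A Worked Example

Let $\Omega=\{1,\dots,K\}^2$, with the two coordinates as sources, and let $P$ have uniform marginals.

**Corollary 6.** *If $2mK\max_iP_i<1$, every long-run law is carried by one-to-one matchings. Suppose, separately, that an image matches its text with probability $1-\varepsilon$ and is otherwise uniform over the remaining classes, where $0<\varepsilon\le1-1/K$. Then*
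$$m_c=\frac{K-1}{2\varepsilon},\qquad \nu(\partial\mathcal F)=\begin{cases}1,&m<m_c,\\0,&m>m_c.\end{cases}$$

*Proof.* View $S_F$ as a bipartite graph with $b$ components. By uniformity, component $l$ has equally many texts and images, say $k_l$. We have $r_F=2K-b$ and $r=2K-1$. Since
$$|Z_F|\ge K^2-\sum_lk_l^2\ge K(b-1),$$
all proper faces have $\beta_F>0$ when $2mK\min_iP_i>1$.

For a vertex $v$ and a face $F\supsetneq\{v\}$, we have $b<K$ and
$$\beta_{\{v\}}-\beta_F=2mP(S_F\setminus S_{\{v\}})-(K-b),\qquad |S_F\setminus S_{\{v\}}|\le K(K-b).$$
So Theorem 4(c) applies if $2mKP_i<1$ off the support of $v$. Use every vertex for the first claim and the identity matching for the second. ∎

For $K=5$ and $\varepsilon=0.01$, the threshold is 200 pairs per round. With 100 pairs per round and otherwise fully synthetic data, $\nu$ gives no mass to laws that miss a pair. Replacing the synthetic records by completions of real texts and images gives such laws all of the mass.

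## 8 Conclusion

Unpaired real data protects the marginals of a co-evolving system but not the association between modalities. It can accelerate the loss of that association and raise the amount of paired data needed to prevent the loss.

Our results concern fixed finite alphabets and retraining on the latest batch. They do not cover the Gaussian image model of [11], neural parametrizations or accumulated data. We also leave open the case $m=m_c$, whether $\nu(\partial\mathcal F)=1$ in every subcritical system, and whether Theorem 5 extends to all $m>m_c$.

---

**Roadmap.** Appendix A covers rounding, information projections and sampling. Appendix B proves the theorems in the order stated.

## Appendix A: Mathematical Background

### A.1 Relative Entropy and Rounding

We use the elementary inequalities
$$(\sqrt x-\sqrt y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y},\qquad \mathrm{kl}(x,y)\le2(\sqrt x-\sqrt y)^2\ \text{ if }x\le y.\tag{A.1}$$

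**Lemma A.1.** *(a) Write $Q\in\mathcal F$ as a convex combination of vertices. Delete vertices of total weight $\theta\le1/2$ and renormalize to obtain $Q'$. For every law $\pi$,*
$$\mathrm{KL}(Q'\|\pi)\le8\big(\mathrm{KL}(Q\|\pi)+\theta\big).$$
*(b) Near $\mathcal F$, $D(\pi)\le C\max_a|\pi^a-P^a|$.*

*Proof.* (a) Let $Q''=(1-\theta)Q'\le Q$. Use monotonicity of $\mathrm{kl}(\cdot,\pi_i)$ where $Q''_i\ge\pi_i$, and (A.1) elsewhere. This gives
$$\mathrm{kl}(Q''_i,\pi_i)\le4\,\mathrm{kl}(Q_i,\pi_i)+4(Q_i-Q''_i).$$
Sum over $i$ and use $\mathrm{KL}(Q''\|\pi)\ge(1-\theta)\mathrm{KL}(Q'\|\pi)$.

(b) The distance to a nonempty polyhedron is at most a constant times the violation of its constraints [13]. So there is $Q\in\mathcal F$ with $\rho=|Q-\pi|\le C\max_a|\pi^a-P^a|$. Delete its vertices of weight at most $R\rho$, with $R$ so large that every positive entry of $Q''$ is at least $2\rho$. Then $Q''\le2\pi$, and hence $\mathrm{kl}(Q''_i,\pi_i)\le|Q''_i-\pi_i|\le C\rho$. Renormalize as in (a). ∎

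### A.2 Information Projections

Fix a face $F$, with $S=S_F$ and $Z=Z_F$. For $\pi$ positive on $S$, let $D_F(\pi)=\min_{Q\in F}\mathrm{KL}(Q\|\pi)$. By [8], the minimizer $Q=\Pi_F\pi$ is the unique point of $F^\circ$ with $\log(Q/\pi)\in V|_S$, and
$$\mathrm{KL}(R\|\pi)=\mathrm{KL}(R\|\Pi_F\pi)+D_F(\pi)\qquad(R\in F).\tag{A.2}$$
The map $\Pi_F$ is smooth, and $\Pi_F(\pi e^v)=\Pi_F\pi$ for $v\in V$.

Let $\Lambda=\Lambda(Q)$ be the orthogonal projection of $\mathbb R^S$ onto $\sqrt Q\,V|_S$. Then $\operatorname{tr}\Lambda=r_F$ and $\Lambda\sqrt Q=\sqrt Q$. Put
$$\bar\Lambda=I-\Lambda,\qquad \Sigma_{ij}=\sqrt{Q_iQ_j}\,\bar\Lambda_{ij}.$$

Let $\mathsf Px=(\Sigma x)/Q$ be the projection in $L^2(Q)$ onto the orthogonal complement of $V|_S$. Write $\Pi_F(Q(1+x))=Q(1+y)$. Then $\mathsf Py=y$ and $\mathsf P\log(1+y)=\mathsf P\log(1+x)$, so
$$y=\mathsf Px+\tfrac12\mathsf P\big((\mathsf Px)^2-x^2\big)+O(|x|^3).\tag{A.3}$$
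In particular, $\partial Q_i/\partial\log\pi_j=\Sigma_{ij}$. By the envelope theorem, $\partial_iD_F=1$ on $Z$, and for $i,j\in S$,
$$\partial_iD_F=1-\frac{Q_i}{\pi_i},\qquad \partial_{ij}D_F=\frac{\sqrt{Q_iQ_j}}{\pi_i\pi_j}\Lambda_{ij}.\tag{A.4}$$

### A.3 Sampling

Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $\sigma^2$. Then some partial sum exceeds $x$ with probability at most $\exp(-x^2/(2\sigma^2+2bx))$ [10]. This includes Bernstein's inequality.

Let $\pi'$ be the empirical law of $N$ draws from $(1-m/N)q+(m/N)P$. For $f\in C^3$ on the simplex, Taylor's formula gives
$$N\,\mathbb E[f(\pi')-f(q)]=\mathcal Gf(q)+O(N^{-1/2}),\tag{A.5}$$
where
$$\mathcal Gf(q)=\tfrac12\sum_{i,j}q_i(\delta_{ij}-q_j)\partial_{ij}f+m\sum_i(P_i-q_i)\partial_if.$$

## Appendix B: Proofs of Theorems

We split a round into *completion*, $\pi\mapsto q$, and *sampling*, $q\mapsto\pi'$. Here
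$$q=\pi\sum_aw_ae^{g_a},\qquad g_a=\log(P^a/\pi^a)\circ\phi_a.$$
Expectations over a round or a stopping interval are conditional on the history at its start.

### B.1 Proofs of Theorems in Section 3

Set $g=\log\sum_aw_ae^{g_a}$, $v=\sum_aw_ag_a\in V$ and $b=g-v$. Thus $q=\pi e^g$, and $b=0$ when the models take turns. Define the *dissipation*
$$\mathcal E=\sum_aw_a\mathrm{KL}(P^a\|\pi^a)+\langle\pi,b\rangle.$$

**Lemma B.1 (Completion).** *Near $\mathcal F$,*
$$0\le b\le C\mathcal E,\qquad |g|^2+\sum_aw_a|\pi^a-P^a|^2\le C\mathcal E,\qquad \mathcal E\le CD(\pi).$$
*Completion lowers $\mathrm{KL}(Q\|\cdot)$, for $Q\in\mathcal F$, and every $D_F$ by at least $c\mathcal E$, whenever these are finite. Moreover,*
$$D_F(\pi)-D_F(q)=\big(1+O(\sqrt{D_F(\pi)})\big)\mathcal E.\tag{B.1}$$

*Proof.* Jensen's inequality, Taylor's formula and Pinsker's inequality give
$$0\le b\le C\sum_aw_a|g_a|^2\le C\sum_aw_a\mathrm{KL}(P^a\|\pi^a).$$
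The first three bounds follow. The decrease of $\mathrm{KL}(Q\|\cdot)$ is
$$\langle Q,g\rangle=\sum_aw_a\mathrm{KL}(P^a\|\pi^a)+\langle Q,b\rangle=\mathcal E+\langle Q-\pi,b\rangle,$$
and the middle expression is at least $c\mathcal E$. The decrease of $D_F$ lies between the values of $\langle Q,g\rangle$ at $\Pi_F\pi$ and $\Pi_Fq$. Both points are within $C\sqrt{D_F(\pi)}$ of $\pi$. ∎

**Proof of Theorem 1.** After adjusting constants, it suffices to bound the probability that $D$ exceeds $Cu$, for $C_*N^{-1/2}\le u\le u_0$. Here $C_*$ is large and $u_0$ is small.

Suppose $D(\pi_{t_0})\le u$, and decompose a minimizer into vertices. For any fixed $R_0>1$, the pigeonhole principle gives $\theta\in[u,Cu]$ such that no weight lies in $(\theta,R_0\theta]$. Delete the weights that are at most $\theta$. Lemma A.1 gives $Q\in\mathcal F$ with $\mathrm{KL}(Q\|\pi_{t_0})\le C_0\theta$, where $C_0\ge1$ does not depend on $R_0$. Take $R_0$ so large that every positive entry of $Q$ is at least $100C_0\theta$.

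Put $K_t=\mathrm{KL}(Q\|\pi_t)$. Run a block of rounds until $D\le u$ again, or $K_t>4C_0\theta$, or $\lceil R/u\rceil$ rounds have passed. The constant $R$ is chosen below.

During the block, the sampling law $p=(1-m/N)q+(m/N)P$ is comparable to $Q$ on $\operatorname{supp}Q$, by (A.1). Let $x=\pi_{t+1}-p$ and fix a small $\epsilon>0$. Except with probability $Ce^{-cNu^2}$, we have $|x|\le\epsilon u$, and $|x_i|\le\epsilon u\sqrt{p_i}$ on $\operatorname{supp}Q$. In that case,
$$K_{t+1}\le K_t-c\mathcal E_t+Y_t+C\epsilon^2u^2+C/N,\qquad Y_t=-\sum_{i:Q_i>0}x_iQ_i/p_i.$$

The variable $Y_t$ is an average of $N$ bounded centered variables. Each has variance $\sum_i(Q_i-p_i)^2/p_i\le Cu$. By A.3, the partial sums of $Y_t$ in the block stay below $u$, except with probability $e^{-cNu^2}$. Taking $\epsilon$ small and $C_*$ large in terms of $R$, we obtain throughout the block
$$K_t+c\sum_{t_0\le s<t}\mathcal E_s\le C_0\theta+3u\le4C_0\theta.\tag{B.2}$$

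Suppose $D>u$ at the start of a window of $B$ rounds in the block. Each source has weight at least $w_*$ somewhere in the window. In each round the state moves by at most $C\sqrt{\mathcal E_t}+\epsilon u+C/N$. Lemmas A.1(b) and B.1 therefore give
$$u\le C\Big(\sum_{\rm window}\mathcal E_t\Big)^{1/2}+u/2.$$
So a block of full length would dissipate at least $cRu$. This contradicts (B.2) for large $R$.

Hence the block ends with $D\le u$, and $D\le Cu$ during it. A union bound over at most $T$ rounds and $T$ blocks finishes the proof. ∎

For the rest of B.1 let $m=0$. Fix a face $F$ of positive dimension and a small $u>0$. Let $\mathcal U$ be the set of empirical laws whose surviving face is $F$ and which satisfy $D\le u$. On $\mathcal U$ we have $D=D_F$ and $\mu:=\min_{i\in S}\pi_i\ge1/N$. On leaving $\mathcal U$, either $D$ exceeds $u$ or the dimension drops.

**Lemma B.2 (A boundary function).** *Fix $0<\gamma\le1/4$. There is a function $k$, zero outside $\mathcal U$, such that on $\mathcal U$,*
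$$\mu^\gamma\le k\le C\mu^c,\qquad N\,\mathbb E[k(\pi')-k(\pi)]\le C-c\mu^{\gamma-1}.$$
*The constants are uniform in small $u$.*

*Proof.* Fix $R\in F^\circ$. Let $k$ be the restriction to $\mathcal U$ of
$$\tilde k(\pi)=e^{\gamma C_1D_F(\pi)}\prod_{i\in S}\pi_i^{\gamma R_i}.$$
The size bounds are immediate. For large $C_1$, Lemma B.1 gives $\tilde k(q)\le\tilde k(\pi)$.

Let $Q=\Pi_Fq$, $y_i=\pi'_i/q_i$ and $s_i=\gamma(R_i-C_1Q_i)$. Since $D_F(\pi')\le\mathrm{KL}(Q\|\pi')$, on $\{\pi'\in\mathcal U\}$ we have
$$k(\pi')\le\tilde k(q)\prod_{i\in S}y_i^{s_i}.$$
Let $J=\{i\in S:q_i\le\eta_0\}$. For small $\eta_0$ and $u$, we have $\gamma R_i/2\le s_i\le\gamma R_i$ on $J$.

The event that $|y_i-1|>1/2$ for some $i\in S\setminus J$ has probability at most $Ce^{-cN}$, and $k$ is bounded. Set $Y=0$ on that event and $Y=\prod_{S\setminus J}y_i^{s_i}$ otherwise. Taylor's formula gives $\mathbb EY^2\le1+C/N$. The weighted AM–GM inequality gives
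$$Y\prod_Jy_i^{s_i}\le1+\tfrac12(Y^2-1)+\sum_J2s_i(\sqrt{y_i}-1).$$

For $i\in J$ we have $\mathbb E\sqrt{y_i}\le1-c/(Nq_i)$. For large $Nq_i$, this follows from the cubic Taylor upper bound on the square root. For bounded $Nq_i$, use $Nq_i\ge c$ and
$$1-\mathbb E\sqrt{y_i}=\tfrac12\mathbb E(1-\sqrt{y_i})^2\ge\tfrac12\mathbb P(y_i=0).$$
Thus $\mathbb Ek(\pi')\le\tilde k(q)\big(1+C/N-c/(N\mu)\big)+Ce^{-cN}$. Finally, $\tilde k(q)\ge c\mu^\gamma$. ∎

**Proof of Theorem 2.** We may assume that $N$ is large. Choose $\eta_1$ so that the drift of $k$ is at most $-1/N$ on $\{\mu\le\eta_1\}$. Choose $\eta<\eta_1$ so that $k\le\eta_1^\gamma/2$ on $\{\mu<\eta\}$. By optional stopping, a chain started in $\{\mu<\eta\}$ leaves $\mathcal U\cap\{\mu\le\eta_1\}$ in expected time at most $CN$. With probability at least $1/2$, it does so by leaving $\mathcal U$.

Next let $z\ne0$ be a difference of two points of $F$, so that $z\perp V$. Put
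$$\Theta=\sum_{i\in S}z_i\log\pi_i-C_2D_F.$$
For large $C_2$, completion does not decrease $\Theta$. On $\mathcal U\cap\{\mu\ge\eta\}$, the variance under $q$ of $z/q$ is $\sum z_i^2/q_i\ge|z|^2$. The variance of $\nabla D_F$ is $O(u)$. Take $u$ small, so that the variance of $\nabla\Theta$ is bounded below.

By (A.5), $e^{\lambda\Theta}$ then has drift at least $c/N$ on this set, for a large constant $\lambda$. Modify the function on $\{\mu<\eta/4\}$ to make it smooth and bounded. Optional stopping shows that the set is left in expected time at most $CN$.

Hence, from any history, the chain leaves $\mathcal U$ within $C'N$ rounds with probability at least $1/4$. The exit time therefore has tail $Ce^{-ct/N}$. The dimension drops at most $n$ times, and Theorem 1 bounds the probability that $D$ exceeds $u$. This proves the first assertion.

While $D$ is finite, the faces $F_s$ are nonempty and decreasing. So once $F_t=\{Q^*\}$, we have $D(\pi_s)=\mathrm{KL}(Q^*\|\pi_s)$. Theorem 1 gives the second assertion. ∎

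### B.2 Proof of the Theorem in Section 4

For $f$ on $F^\circ$, define $\mathcal L_mf=\mathcal G(f\circ\Pi_F)|_{F^\circ}$. Write $\Gamma(f,h)=\nabla f^\top\Sigma\nabla h$, $\Gamma(f)=\Gamma(f,f)$ and $\mathcal Mf=\frac12\operatorname{tr}(\Sigma\nabla^2f)$.

Let the rows of $A$ be a basis of $V|_S$, and put $\Xi(Q)=\det(A\operatorname{diag}(Q)A^\top)$. Then
$$\partial_i\log\Xi=\frac{\Lambda_{ii}}{Q_i},\qquad \partial_{ij}\log\Xi=-\frac{\Lambda_{ij}^2}{Q_iQ_j}.$$
In particular, $\log\Xi$ is concave.

The function $f\circ\Pi_F$ is homogeneous of degree zero, so the terms of $\mathcal G$ involving $q_iq_j$ and $-mq_i$ vanish. Applying (A.3) in the directions $x=e_j/\sqrt{Q_j}$ and summing gives
$$\mathcal L_mf=\mathcal Mf-\tfrac12\Gamma(\log\Xi,f)+m\,\Gamma\Big(\sum_{i\in S}P_i\log Q_i,\ f\Big).\tag{B.3}$$
For $R\in F$ and $W_R=\mathrm{KL}(R\|\cdot)$, equations (A.2) and (A.4) give
$$2\mathcal L_0W_R=\sum_S\frac{R_i}{Q_i}-r_F,\qquad \Gamma(W_R)=\sum_S\frac{R_i^2}{Q_i}-1.\tag{B.4}$$

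**Lemma B.3 (Interior functions).** *Let $d=\dim F\ge1$ and $\mu(Q)=\min_SQ_i$. There are a smooth $h>0$ on $F^\circ$ and $\gamma\in(0,1/4]$ such that*
$$\mathcal L_0h\le-\lambda_dh,\qquad h\le C\mu^{2\gamma},\qquad \Gamma(\log h)\le C/\mu.$$

*Proof.* We give one function for each term in $\lambda_d$.

*The rate $d(d+1)/2$.* Put $H=\prod_SQ_i/\Xi$ and $\sigma_i=\bar\Lambda_{ii}$. Then
$$\partial_i\log H=\frac{\sigma_i}{Q_i},\qquad \partial_{ij}\log H=\frac{\bar\Lambda_{ij}^2-2\delta_{ij}\sigma_i}{Q_iQ_j}.$$
The matrix $G_{ij}=(\sigma_i\sigma_j+\bar\Lambda_{ij}^2)/\sqrt{Q_iQ_j}$ is positive semidefinite by the Schur product theorem. Also $\Lambda\succeq\sqrt Q\sqrt Q^{\top}$, and $\bar\Lambda$ is a projection of rank $d$. Therefore
$$-\frac{2\mathcal MH}{H}=\operatorname{tr}G-\operatorname{tr}(\bar\Lambda G)=\operatorname{tr}(\Lambda G)\ge\sum_{i,j}(\sigma_i\sigma_j+\bar\Lambda_{ij}^2)=d^2+d.\tag{B.5}$$
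For $h=H\sqrt\Xi$, equation (B.3) gives
$$\frac{\mathcal L_0h}{h}=\frac{\mathcal MH}{H}+\frac12\mathcal M\log\Xi-\frac18\Gamma(\log\Xi)\le-\frac{d(d+1)}2.$$
The Cauchy–Binet formula gives $\Xi\ge c\prod_SQ_i$, so $h\le C\sqrt\mu$.

*The rate $d/(2p_*)$.* Let $R$ maximize $\sum_S\log Q_i$ on $F$. Then $\sum_SQ_i/R_i=|S|$ for every $Q\in F$. Put $s=1/p_*$ and $h=e^{-sW_R}$. Using (B.4), $sR_i\le1$ and $R_i/Q_i\ge2-Q_i/R_i$, we get
$$-\frac{2\mathcal L_0h}{sh}=\sum_S(1-sR_i)\frac{R_i}{Q_i}+s-r_F\ge|S|-r_F=d.$$
This $h$ is also bounded by a constant times a positive power of $\mu$.

Both functions satisfy $|\partial_i\log h|\le C/Q_i$. Since $\Sigma\preceq\operatorname{diag}Q$, the bound on $\Gamma$ follows. ∎

**Proof of Theorem 3.** Fix $F$, put $\lambda=\lambda_{\dim F}$ and take $0<\lambda'<\lambda$. Take $h,\gamma$ from Lemma B.3 and $k$ from Lemma B.2.

Let $\varphi$ be smooth and convex, zero on $[0,\delta]$, of slope one on $[2\delta,\infty)$, and with $\varphi''\le2/\delta$. Since $h\varphi'(h)\ge\varphi(h)$,
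$$\mathcal L_0\varphi(h)\le-\lambda\varphi(h)+C\sqrt\delta\,\mu^{\gamma-1}\mathbf 1_{\{h\ge\delta\}}.$$

The function $\varphi(h)$ has compact support in $F^\circ$. For small $u$, there is therefore a smooth $f\ge0$ on the simplex that equals $\varphi(h\circ\Pi_F)$ on $\{D_F\le2u\}$. Where $h\circ\Pi_F\ge\delta$, the smallest entries of $\pi$ and $\Pi_F\pi$ on $S$ are comparable. Completion leaves $f$ unchanged, because $b=0$.

Set $U=(f+\eta(1+k))\mathbf 1_{\mathcal U}$. By (A.5) and Lemma B.2, on $\mathcal U$,
$$N\,\mathbb E[U(\pi')-U(\pi)]+\lambda'U\le-(\lambda-\lambda')f+C\eta-(c\eta-C\sqrt\delta)\mu^{\gamma-1}+O_\delta(\sqrt u+N^{-1/2}).$$

Choose $\mu_0$ with $C\le(c/2)\mu_0^{\gamma-1}$. On $\{\mu\ge\mu_0\}$, $f$ is bounded below uniformly in small $\delta$ and $u$. Choose $\eta$ so that $C\eta\le(\lambda-\lambda')f$ there. Then choose $\delta$, then $u$, and finally $N$, so that the right side is negative on all of $\mathcal U$.

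Thus $\mathbb EU(\pi')\le(1-\lambda'/N)U(\pi)$. Since $\eta\le U\le C$ on $\mathcal U$, the exit time has tail $Ce^{-\lambda't/N}$.

Until $D$ exceeds $u$, the time spent in dimension at least $d$ is a sum of at most $n$ such exit times. The rates $\lambda_d$ increase with $d$, so each exit time $\tau$ satisfies $\mathbb Ee^{(\lambda_d-\epsilon)\tau/N}\le C$ conditionally on the past. Markov's inequality and Theorem 1 finish the proof. ∎

### B.3 Proofs of Theorems in Section 5

Put $\delta_N=N^{-1/2}\log N$. Call a draw *typical* if, for all $i$,
$$|\pi'_i-q_i|\le\log N\sqrt{q_i/N}+(\log N)^2/N.$$
Replace atypical draws by $q$. Let $\bar T$ be the minimum of $T$ and the first time that $D>\delta_N$.

By A.3 and Theorem 1, a replacement or an early stop occurs with probability smaller than any power of $N$. The replacement changes one-step moments by equally negligible amounts. We may therefore compute $\nu$ from the modified chain before $\bar T$.

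We compute the dissipation in two ways: exactly near each face, and then globally from above.

#### Dissipation near a face

Define the measure
$$\varrho_N=\frac{2N}T\,\mathbb E\sum_{t<\bar T}\mathcal E_t\,\mathbf 1_{\{\pi_t\in\cdot\}}.$$
For $f\in C^3$, telescoping and (A.5) give, along the subsequence defining $\nu$,
$$\frac{2N}T\,\mathbb E\sum_{t<\bar T}[f(\pi_t)-f(q_t)]\longrightarrow\int2\mathcal Gf\,d\nu.\tag{B.6}$$

Let $\beta(Q)=\beta_F$ for $Q\in F^\circ$. Let $\psi(x)=-\frac14(1-x)_+^4$. This function is concave and nondecreasing, with $\psi'(0)=1$.

**Lemma B.4.** *The measures $\varrho_N$ converge to $\varrho=(r-1+\beta)\,\nu$.*

*Proof.* Apply (B.6) to $\psi(\mathrm{KL}(Q\|\cdot))$, with $Q\in\mathcal F$. By Lemma B.1, $\varrho_N$ has bounded mass on $\{\mathrm{KL}(Q\|\cdot)<1/2\}$. Finitely many such sets cover a neighborhood of $\mathcal F$. So the total masses are bounded, and we may take a limit point $\varrho$.

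Fix $F$. On compact sets where $\pi>0$ on $S$, equation (A.4) gives
$$2\mathcal GD_F=r-1+\beta_F+O(\sqrt{D_F}),\qquad \operatorname{Var}_\pi(\nabla D_F)\le CD_F.\tag{B.7}$$
Indeed, on $F^\circ$ the first expression equals $\operatorname{tr}\Lambda-1+2mP(Z)$.

For $\chi\in C_c^\infty(F^\circ)$, put $f=\eta\,\psi(D_F/\eta)\,\chi\circ\Pi_F$. For $\eta\le1$, this is supported in one such compact set and extends by zero to a $C^3$ function. Since $\Pi_Fq=\Pi_F(\pi e^b)=\Pi_F\pi+O(\mathcal E)$, equation (B.1) gives
$$f(\pi)-f(q)=\mathcal E\big[\psi'(D_F/\eta)\,\chi\circ\Pi_F+O(\sqrt\eta)+o(1)\big].$$
By (B.7), $2\mathcal Gf$ is bounded uniformly in $\eta$. As $\eta\to0$, it converges pointwise to $(r-1+\beta_F)\chi\mathbf 1_{F^\circ}$. Dominated convergence in (B.6) gives
$$\int_{F^\circ}\chi\,d\varrho=(r-1+\beta_F)\int_{F^\circ}\chi\,d\nu.\qquad∎$$

#### The global upper bound

**Lemma B.5.** *Suppose $D(\pi)\le\delta_N$, $\min_S\pi_i\ge N^{-1/2}$, and*
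$$D_F(\pi)\le\min\Big(N^{-2/5},\ \frac{2\min_S\pi_i}{\log N}\Big).$$
*Then $D_F(\pi')-D_F(\pi)=-(1+o(1))\mathcal E+\xi$, where, uniformly,*
$$\mathbb E\xi=\frac{r-1+\beta_F+o(1)}{2N},\qquad \mathbb E\xi^2\le\frac{C(D_F+\delta_N)}N,\qquad |\xi|\le N^{-2/3}.$$
*If $Q\in F$ is fixed and the hypotheses hold with $\mathrm{KL}(Q\|\cdot)$ in place of $D_F$, then that function has drift at most $C/N$.*

*Proof.* Completion is covered by (B.1). Put $x=\pi'-q$ and $\xi=D_F(\pi')-D_F(q)$.

Let $\tilde\pi$ lie between $q$ and $\pi'$. Typicality gives $\tilde\pi/q=1+o(1)$ on $S$. Comparison with $\Pi_Fq$ gives $D_F(\tilde\pi)\le CD_F(\pi)+C(\log N)^2/N$. By (A.1), $\Pi_F\tilde\pi/q=1+o(1)$ on $S$.

Applying a diagonal matrix $I+o(1)$ to a subspace changes its orthogonal projection by $o(1)$. Hence, with $\Lambda=\Lambda(\Pi_Fq)$, equation (A.4) gives
$$\xi=\langle\nabla D_F(q),x\rangle+\frac12\sum_{i,j\in S}(\Lambda_{ij}+o(1))\frac{x_ix_j}{\sqrt{q_iq_j}}.$$
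The linear term has mean $(mP(Z)+o(1))/N$ and variance at most $C(D_F+1/N)/N$. Its size is at most $C\log N\sqrt{D_F/N}+C(\log N)^2/N$. The quadratic term has mean $(r_F-1+o(1))/(2N)$ and size at most $C(\log N)^2/N$.

For $\mathrm{KL}(Q\|\cdot)$, use the same expansion with Hessian $\operatorname{diag}(Q_i/\tilde\pi_i^2)$. ∎

**Proposition B.6.** *If $m>m_c$, then $\varrho(\mathcal F)\le r-1$.*

*Proof.* We prove the following by induction on $l=0,\dots,n$.

> **Claim $l$.** For every $\eta>0$ there is $A\ge2$ such that the following holds for large $N$, with $L=N^{-1/2}(\log N)^A$. Let $\sigma_0\le\sigma\le\bar T$ be stopping times. Suppose at most $l$ entries of $\pi_t$ are below $L$ whenever $\sigma_0\le t<\sigma$. Then
> $$\mathbb E\sum_{\sigma_0\le t<\sigma}\Big(\mathcal E_t-\frac{r-1+\eta}{2N}\Big)\le L.$$

Claim $n$ implies the proposition. Claim $0$ follows by summing Lemma B.5 with $F=\mathcal F$ and $A=2$.

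Fix $0<\eta<\min_{F\ne\mathcal F}\beta_F$, and take $L$ from Claim $l-1$. We prove Claim $l$ with $2\eta$ and $L'$, where
$$L_1=L\log N,\qquad M=L_1(\log N)^{A_1},\qquad L'=M\log N.$$
The constant $A_1\ge1$ is chosen last.

*Step 1: Episodes.* An *episode* starts when $l$ entries are below $L$. Call their index set $Z$. All other entries are at least $L'$.

By (A.1), a minimizer for $D$ is at most $4L$ on $Z$ and at least $L'/2$ elsewhere. Delete its vertices that charge $Z$. Their total weight is at most $CL$. Lemma A.1 shows that $Z=Z_F$ for a proper face $F$, and that $D_F\le CL$.

Freeze $Q=\Pi_F\pi$ at the start. Put $K_t=\mathrm{KL}(Q\|\pi_t)$ and $X_t=D_F(\pi_t)\le K_t$. End the episode when $K_t\ge M$ or at $\sigma$. During it, $\pi_t/Q=1+o(1)$ on $S$ and Lemma B.5 applies. The increments of $X$ are $O(\delta_N)$.

Every episode except the last raises $K$ by at least $M/2$. The last lowers it by at most $CL$, and the drift of $K$ is at most $C/N$. So the expected number of episodes is at most
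$$C\Big(1+\frac{\mathbb E[\sigma-\sigma_0]}{NM}\Big).\tag{B.8}$$
Claim $l-1$ applies to the gaps between episodes.

Divide each episode into consecutive pieces. A piece starting with $X\le L_1$ is a *wait*, and lasts until $X\ge2L_1$. A piece starting at $X=x>L_1$ is a *run*, and lasts until $X$ leaves $(x/2,2x)$. Either kind also stops when the episode ends.

During a run, some entry in $Z$ is at least $L$, since otherwise the rounding above would give $X\le CL$. Thus Claim $l-1$ applies to any sequence of consecutive runs.

*Step 2: Waits are short.* Let $s$ be a constant multiple of $P-Q$ with $s_i\ge1$ on $Z$. Then $s\perp V$. Define
$$\lambda=\frac1{L_1\log N},\qquad \zeta=\frac\lambda{N\log N},\qquad \rho=\min_{i\in Z}(\pi_i+\zeta),$$
$$\Theta=\sum_Zs_i\log(\pi_i+\zeta)+\sum_Ss_i\log\frac{\pi_i}{Q_i}-\lambda D_F.$$
Since $\pi(Z)\le X$, we have $\zeta\le\rho\le4L_1$ during a wait.

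The map $g\mapsto\log(\pi_ie^g+\zeta)$ is convex, and $\langle s,g\rangle=\langle s,b\rangle=O(\mathcal E)$. Hence
$$\Theta(q)-\Theta(\pi)\ge c\lambda\mathcal E-\frac{C\zeta\sqrt{\mathcal E}}\rho\ge-\frac{C\zeta^2}{\lambda\rho^2}\ge-\frac C{N\rho\log N}.$$

For sampling, let $y_i=(\pi'_i-q_i)/(q_i+\zeta)$ on $Z$. These variables are uniformly $o(1)$, and
$$\mathbb Ey_i=\frac{(1+o(1))mP_i}{N(q_i+\zeta)},\qquad \mathbb Ey_i^2\le\frac C{N\rho},\qquad \mathbb Ey_iy_j=o\Big(\frac1{N\rho}\Big)\quad(i\ne j).$$
The change in the last two terms of $\Theta$ is also uniformly $o(1)$. Its absolute mean and its second moment are at most
$$\frac CN\Big(\frac1{L'}+\lambda+\lambda^2L_1\Big)=o\Big(\frac1{N\rho}\Big),$$
where "absolute mean" denotes the absolute value of its expectation. Taylor's formula now gives
$$\mathbb Ee^{\Theta(\pi')-\Theta(q)}-1=\sum_Z\Big(s_i\mathbb Ey_i+\frac{s_i(s_i-1)}2\mathbb Ey_i^2\Big)+o\Big(\frac1{N\rho}\Big)\ge\frac c{N\rho}.$$

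So $e^\Theta$ has drift at least $ce^\Theta/(NL_1)$. Its values during a wait differ by a factor of at most $(L_1/\zeta)^C$, which is a power of $\log N$. By optional stopping, a wait has expected length at most $NL_1(\log N)^{A_2}$, where $A_2$ does not depend on $A_1$. By Lemma B.5, its expected dissipation is at most $CL_1(\log N)^{A_2}$.

*Step 3: Waits are rare.* Consider a run from $x$. Let $\Delta$ be its increment and $Nh$ its expected length. Lemma B.5, Claim $l-1$ and $\beta_F>\eta$ give
$$\mathbb E\Delta\ge ch-2L.$$
Since $\Delta\le\sum\xi$, we also have $\mathbb E\Delta_+\le C(h+\sqrt{xh})$. Therefore
$$\mathbb E|\Delta|\le C(h+\sqrt{xh})+2L.$$

Suppose the episode survives the run with probability at least $1/2$. Then $\mathbb E|\Delta|\ge x/4$. As $L=o(x)$, we get $h\ge cx$ and $\mathbb E\Delta\ge cx$. Since $x+\Delta\in[x/3,3x]$, a small constant $\gamma\in(0,1/2)$ satisfies
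$$\mathbb E(x+\Delta)^{1-\gamma}\ge x^{1-\gamma}+(1-\gamma)x^{-\gamma}(\mathbb E\Delta-C\gamma x)\ge x^{1-\gamma}.$$

Assign the value $X^{1-\gamma}$ while the episode lasts and $2(3M)^{1-\gamma}$ after it ends. This is a submartingale along runs. Indeed, if the survival probability is below $1/2$, the terminal value alone suffices.

After a wait we have $X\ge2L_1$, unless the episode has ended. Optional stopping shows that the episode ends before the next wait with probability at least $c(L_1/M)^{1-\gamma}$. An episode thus contains at most $C(M/L_1)^{1-\gamma}$ waits on average.

*Step 4: Summation.* Each gap and each maximal sequence of runs contributes at most $L$ to the expectation in the claim. There is at most one such sequence per wait, and at most one more gap than there are episodes. By Steps 2 and 3, an episode and its following gap contribute at most
$$CL_1(\log N)^{A_2}(M/L_1)^{1-\gamma}=CM(\log N)^{A_2-\gamma A_1}.$$
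Choose $A_1>A_2/\gamma$, so that this is $o(M)$. By (B.8), the total is at most
$$o(M)+o(1)\,\mathbb E[\sigma-\sigma_0]/N.$$
This proves Claim $l$ with $2\eta$ and $L'$. ∎

#### Completing the proofs

**Lemma B.7.** *Let $\dim F\ge1$, and suppose $\nu(G^\circ)=0$ for every face $G\supsetneq F$. If $\nu$ vanishes on a nonempty open subset of $F^\circ$, then $\nu(F^\circ)=0$. If the models take turns, then $\int_{F^\circ}\mathcal L_m\chi\,d\nu=0$ for all $\chi\in C_c^3(F^\circ)$.*

*Proof.* Apply (B.6) to $(\chi\circ\Pi_F)\,\vartheta(D_F)$, where the smooth cutoff $\vartheta$ equals one near zero. On the support of this function, $\nu$ and $\varrho$ are carried by $F^\circ$. Completion moves $\Pi_F$ by $O(\mathcal E)$, and $\varrho\le C\nu$. Hence
$$\Big|\int_{F^\circ}\mathcal L_m\chi\,d\nu\Big|\le C\int_{F^\circ}|\nabla\chi|\,d\nu,$$
with $C$ depending on $\chi$ only through its support. When the models take turns, $\Pi_F$ does not move and we may take $C=0$.

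Take $\chi=(R^2-|Q-Q_0|^2)_+^l$, supported in $F^\circ$, and $0<R'<R$. The operator $\mathcal L_m$ is uniformly elliptic on this support. So for large $l$, we have $\mathcal L_m\chi>C|\nabla\chi|$ on $R'\le|Q-Q_0|<R$. If the ball of radius $R'$ is null, the ball of radius $R$ is therefore null. Connectedness finishes the proof. ∎

**Proof of Theorem 4.** (a) Lemma B.4 and Proposition B.6 give $\int\beta\,d\nu\le0$. Since $\beta=0$ on $\mathcal F^\circ$ and $\beta>0$ on $\partial\mathcal F$, the boundary has no mass.

(b) Fix a face $F$ and $Q_0\in F^\circ$. Put
$$\Phi=D_F/\eta+R\,|\Pi_F\pi-Q_0|^2,$$
with $R$ so large that $\{Q\in F:R|Q-Q_0|^2\le1\}\subset F^\circ$. Apply (B.6) to $\eta\psi(\Phi)$. Using (B.1), (B.7), Lemma B.4 and the concavity of $\psi$, we obtain
$$\int\psi'(\Phi)\big(\beta-\beta_F-C\sqrt{D_F}-C\eta\big)\,d\nu\le0.\tag{B.9}$$
If $F$ is a vertex, $\Pi_F$ is constant and the term $C\eta$ is absent.

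Now choose $F$ with $\beta_F<0$, and suppose $\nu(\partial\mathcal F)=0$. Then $\beta=0$ almost everywhere. For small $\eta$, the bracket in (B.9) is positive on $\{\Phi<1\}\cap\mathcal F^\circ$. This nonempty open set is therefore null. Lemma B.7 gives $\nu(\mathcal F^\circ)=0$, a contradiction.

(c) Apply (B.9) with $F=\{v\}$. Every other point near $v$ lies in the relative interior of a face strictly containing $\{v\}$. So for small $\eta$, the bracket is zero at $v$ and positive elsewhere on $\{\Phi<1\}$. A punctured neighborhood of $v$ is therefore null. Apply Lemma B.7 to the faces strictly containing $\{v\}$, in decreasing order of dimension. ∎

**Proof of Theorem 5.** Every proper face satisfies
$$\beta_F\ge|Z_F|-(r-r_F)=\dim\mathcal F-\dim F>0.$$
Thus $\nu(\mathcal F^\circ)=1$ by Theorem 4. By Lemma B.7, $\int\mathcal L_m\chi\,d\nu=0$ for compactly supported $\chi$.

In affine coordinates on $\mathcal F$, the matrix $\Sigma$ is the inverse Hessian of $\sum Q_i\log Q_i$. By Jacobi's complementary minor identity, that Hessian has determinant proportional to $\Xi/\prod Q_i=1/H$. The cofactor matrix of a Hessian is divergence-free, so
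$$\mathcal Mf=\tfrac H2\operatorname{div}(H^{-1}\Sigma\nabla f).$$
With $\omega=\prod_iQ_i^{2mP_i-1}$, equation (B.3) becomes
$$\mathcal L_mf=\frac1{2\omega}\operatorname{div}(\omega\Sigma\nabla f).$$
Elliptic regularity and the strong maximum principle give $d\nu=h\omega\,dQ$, where $h$ is smooth and positive and $\mathcal L_mh=0$.

The function $W=\mathrm{KL}(P\|\cdot)$ tends to infinity at the boundary. By (A.2), (A.4) and (B.4),
$$2\mathcal L_mW=\sum_i(1-2mP_i)\frac{P_i}{Q_i}+2m-r\le2m.$$
For $\chi_l=(1-W/l)_+$, integration by parts gives
$$\int\Gamma(\chi_l)\,\omega=\frac2l\int\chi_l(\mathcal L_mW)\,\omega\le\frac{2m}l\int\omega\longrightarrow0.$$
Testing $\mathcal L_mh=0$ against $\chi_l^2/h$ and applying Cauchy–Schwarz yields
$$\int\chi_l^2\,\Gamma(\log h)\,\omega\le4\int\Gamma(\chi_l)\,\omega.$$
Letting $l\to\infty$ shows that $h$ is constant. ∎
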